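# ATL with strategy contexts and finite recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over turn-based games, satisfiability of ATL with strategy contexts ($\mathrm{ATL}_{sc}$) is decidable when strategies see the whole history, and undecidable when they see only the current state. Model checking is decidable in both cases. We ask what happens in between, when each strategy sees the last $k$ states, for a finite $k$ of its own choosing.

We prove that model checking then becomes undecidable. This holds on a fixed turn-based game with two players, six states and perfect information, for $\mathrm{ATL}^*_{sc}$ formulas made of one strategy quantifier followed by a CTL\* formula. With $n$ alternating quantifiers and $n+1$ players, the problem is $\Sigma^0_n$-complete. For full $\mathrm{ATL}_{sc}$, $\mathrm{ATL}^*_{sc}$ and Strategy Logic, with no bound on the number of players, model checking and satisfiability in finite turn-based games are both equivalent to true first-order arithmetic. Satisfiability in arbitrary turn-based games is at least as hard. Our construction also shows that it is undecidable whether an LTL specification is realised by a controller whose output depends only on boundedly many recent inputs.

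## 1 Introduction

Alternating-time temporal logic [AHK02] describes what the players of a game can enforce. In $\mathrm{ATL}_{sc}$ [BDLM09] and in Strategy Logic (SL) [CHP10, MMV10], a chosen strategy stays in force while nested formulas are evaluated. Both logics have decidable model checking and undecidable satisfiability [MMV10, TW12, LM15]. Over concurrent games with countably many moves, satisfiability of SL is even equivalent to second-order arithmetic [Psh26].

Laroussinie and Markey [LM13] showed that satisfiability is decidable over turn-based games, and that it becomes undecidable again if quantifiers range over memoryless strategies. The difference lies in what a strategy labels. A general strategy labels the unwinding of the game, where tree automata apply. A memoryless strategy labels the game itself, which may be a grid.

There is a natural scale between these two semantics. A strategy has *recall $k$* if it depends only on the last $k$ states. Such a strategy labels the graph of paths of length $k$, and these graphs approximate the unwinding as $k$ grows. We therefore let quantifiers range over all strategies of *finite recall*, and ask whether this limit is enough to restore decidability.

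Nearby results suggest that model checking, at least, should be harmless. For a fixed $k$ there are finitely many strategies to try, and fixed bounds on memory or recall are studied in [BDLM09, BLMY22]. For ATL\* with perfect information, arbitrary finite memory is as good as perfect recall [Ves13]. In symbolic dynamics, one can decide whether a block map between sofic shifts has a section computed by some finite window [ST15]. We are not aware of earlier work on strategy contexts with finite but unbounded recall.

In this paper we show that finite recall is far from restoring decidability.

- Model checking is undecidable with a single strategy quantifier, on a fixed two-player turn-based game (Theorem 11).
- With $n$ alternating quantifiers and $n+1$ players, it is $\Sigma^0_n$-complete (Theorem 14).
- Satisfiability in turn-based games is not arithmetical. Over finite turn-based games it is equivalent to true arithmetic (Theorem 15).

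These statements concern $\mathrm{ATL}^*_{sc}$. Section 6 transfers the results about the full logic to $\mathrm{ATL}_{sc}$ and SL.

We also obtain a result on Church's synthesis problem, which is decidable for finite-state controllers [BL69] and has been studied for weaker classes of strategies in [RT07, COT12]. It is undecidable for LTL specifications and *definite* controllers, which are the circuits with delays but no feedback (Theorem 9).

Our proofs rely on the fact that forgetting forces plays to meet. The environment writes on two tracks. A strategy marks a set of histories in which one can stay by controlling the first track, and another in which one can stay by controlling the second. Under finite recall, every terminal component of the first set meets every terminal component of the second. These components thus behave as the rows and columns of a matrix, and a linear-time condition forces the matrix to describe a run of a counter machine.

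Two ingredients come from earlier work. Storing a labelling in a strategy through side branches is taken from [DLM12]. Using acyclicity to constrain more than two points at a time is in the spirit of the undecidability proofs for extensions of two-variable logic [GOR99, Ott01].

## 2 Definitions

### 2.1 ATL with strategy contexts and finite recall

A *game* is a concurrent game structure as in [AHK02, LM13], with an initial state. It has countably many states labelled with atomic propositions, and finitely many players. In each state every player picks an available move, and these moves determine the next state. The game is *finite* if it has finitely many states and moves. It is *turn-based* if each state has an owner whose move alone determines the next state.

A *history* is a finite path from the initial state. A *strategy* maps each history to an available move. The *$k$-window* of a history is the sequence of its last $k$ states, or the whole history if it is shorter.

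**Definition 1.** A function on histories has *recall $k$* if its value depends only on the $k$-window. It has *finite recall* if it has recall $k$ for some $k\ge1$. The same terms apply to sets of histories.

State formulas of $\mathrm{ATL}^*_{sc}$ are given by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid {\rangle A\langle}\,\varphi \mid \langle A\rangle\psi,$$
where $A$ is a set of players and $\psi$ is an LTL formula whose atoms are state formulas. They are evaluated at a history $h$ under a *context* $F$, which assigns strategies to some of the players.

- ${\rangle A\langle}\,\varphi$ holds if $\varphi$ holds once the strategies of $A$ are removed from $F$.
- $\langle A\rangle\psi$ holds if the players of $A$ have **finite-recall** strategies with the following property. Let $F'$ be $F$ overwritten by these strategies. Then every *outcome*, that is, every infinite continuation of $h$ compatible with $F'$, satisfies $\psi$, its atoms being evaluated under $F'$.

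A game satisfies $\varphi$ if $\varphi$ holds at its initial state under the empty context. The restriction to finite recall is the only change to the usual semantics, and it is in force throughout. Model checking takes a finite game as input.

The fragment $\mathrm{ATL}_{sc}$ allows a single, possibly negated, temporal modality after each quantifier. We write $[A]\psi$ for $\neg\langle A\rangle\neg\psi$. The path quantifiers of CTL\* are $\mathsf A=\langle\emptyset\rangle$ and $\mathsf E=[\emptyset]$. A *$\Sigma_n$ formula* has the form $\langle A_1\rangle[A_2]\langle A_3\rangle\cdots\theta$, with $n$ alternating quantifiers and $\theta$ a CTL\* state formula.

*True arithmetic* is the first-order theory of $(\mathbb N,+,\times)$. All reductions are computable many-one reductions.

**Proposition 2.** *Model checking $\Sigma_n$ formulas is in $\Sigma^0_n$. For $\mathrm{ATL}^*_{sc}$, model checking and satisfiability in finite turn-based games reduce to true arithmetic.*

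*Proof.* In a finite game, a finite-recall strategy is a finite object. Once strategies of recall $k$ are fixed, a CTL\* formula can be checked on the finite graph of $k$-windows. This gives the first claim.

Let $h$ and $h'$ end in the same state, and let $f$ have recall $l$. Put $f'(h'w)=f(hw)$ for $|w|<l$, and $f'=f$ elsewhere. Then $f'$ has finite recall, and $f'(h'w)=f(hw)$ for all $w$. By induction on formulas, $(h,F)$ and $(h',F')$ therefore satisfy the same state formulas whenever $F(hw)=F'(h'w)$ for all $w$. In particular, under a context of recall $k$, the truth of a state formula depends only on the $k$-window.

An LTL formula that fails on some path of a finite graph fails on an ultimately periodic one. So in a finite game it suffices to consider ultimately periodic outcomes. Every clause of the semantics now quantifies over finite objects, which yields an arithmetical formula with the game as a parameter. For finite satisfiability, we quantify this parameter existentially. ∎

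### 2.2 Boards

Fix $n\ge1$. A *track* is a pair $(i,s)$ with $1\le i\le n$ and $s\in\{0,1\}$. We call $s$ its *side*, and write $T_s$ for the set of tracks of side $s$. A *letter* gives one bit to each track, and $\Sigma$ is the set of letters. The case $n=1$ suffices for Theorems 9 and 11.

A *board* is a finite graph with an initial state, whose states are labelled with letters, such that each state has exactly one successor for each letter. The *standard board* has one state per letter, and starts at the all-zero letter.

The histories of a board are called *nodes*. They form a tree, in which $v\sigma$ denotes the child of $v$ with letter $\sigma$. A *labelling* is a function from nodes to a finite set. The $k$-windows of nodes form a finite graph $W_k$, whose unwinding is the tree of nodes. We identify sets of nodes of recall $k$ with subsets of $W_k$. An edge or a path is *inside* a set if all its vertices belong to that set.

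**Definition 3.** Let $I$ be a set of tracks. A set $P$ of nodes is *$I$-controllable* if for every $v\in P$ there is $a\in\{0,1\}^I$ such that $v\sigma\in P$ for every letter $\sigma$ that agrees with $a$ on $I$.

A board is *confluent* if the following holds for all disjoint sets of tracks $I,J$ and all finite-recall sets $P,P'$. If $P$ is $I$-controllable, and $P'$ is nonempty and $J$-controllable, then from every node of $P$ some path inside $P$ reaches $P\cap P'$.

**Lemma 4.** *The standard board is confluent.*

*Proof.* Let $P$ and $P'$ have recall $k$, and take $v\in P$ and $v'\in P'$. Since $I$ and $J$ are disjoint, some letter $\sigma$ satisfies both $v\sigma\in P$ and $v'\sigma\in P'$. Repeating this $k$ times gives a word $w$ that leads from $v$ inside $P$, and from $v'$ inside $P'$. The nodes $vw$ and $v'w$ have the same $k$-window, so $vw\in P'$. ∎

We will use the following consequence of the definition, obtained by induction on the number of sets.

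> (∗) On a confluent board, finitely many nonempty finite-recall sets that are controllable by pairwise disjoint sets of tracks have a nonempty intersection. This intersection is controllable by the union of those sets of tracks.

Boards other than the standard one are needed only in Section 5.

## 3 From counter machines to labellings

Throughout this section we work on a confluent board.

### 3.1 The formula

Let $D=\{-2,\dots,2\}$ and $\mathrm{cut}(z)=\max(-2,\min(2,z))$, applied componentwise to vectors. We write $x[c]$ for coordinate $c$ of $x$.

A *machine* of dimension $m$ consists of:

- a finite set of *modes* $K_0\uplus K_1$, divided into two sides, with distinct modes $\mathit{in},\mathit{fin}\in K_0$;
- *transitions* $(\kappa,e,\kappa')$, with $\kappa,\kappa'$ on opposite sides and $e\in\{-1,0,1\}^m$;
- a set $\Delta\subseteq K_0\times D^m\times K_1$ of *allowed triples*.

We require that no transition enters $\mathit{in}$ or leaves $\mathit{fin}$, and that no nonempty closed sequence of transitions has sum zero.

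A *run* is a sequence $(\kappa_0,x_0),\dots,(\kappa_\ell,x_\ell)$ with $x_j\in\mathbb Z^m$ such that:

- $(\kappa_0,x_0)=(\mathit{in},0)$ and $\kappa_\ell=\mathit{fin}$;
- each $(\kappa_j,\,x_{j+1}-x_j,\,\kappa_{j+1})$ is a transition;
- $(\kappa_j,\mathrm{cut}(x_{j'}-x_j),\kappa_{j'})\in\Delta$ for all even $j$ and all odd $j'$.

Machines simulate Minsky's counter programs [Min67], with runs corresponding to halting computations. Insert idle transitions so that the sides alternate, and add a clock counter that every transition increments. To test that counter $c$ is zero (or positive), pass through a fresh mode $\kappa\in K_1$ for which $(\mathit{in},d,\kappa)$ is allowed only if $d[c]=0$ (or $d[c]>0$). Allow all other triples. Hence the existence of a run is $\Sigma^0_1$-complete.

Fix a machine $M$ and nonempty sets of tracks $I_0\subseteq T_0$ and $I_1\subseteq T_1$. We consider labellings that give each node:

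- a value $\mu_s\in K_s\cup\{\bot\}$ for each side $s$;
- a vector $\delta\in D^m$;
- two bits, which define sets of nodes $Z_0$ and $Z_1$.

Let $P_s$ be the set of nodes with $\mu_s\neq\bot$, and put $\delta_0=\delta$ and $\delta_1=-\delta$. Intuitively, a node of $P_s$ holds a configuration of side $s$. At a node holding two configurations, $\delta_s$ is the truncated displacement from the one of side $s$ to the other.

A *tour* is an infinite path such that:

- it starts in $P_0\setminus P_1$;
- each of its edges is inside $P_0$ or inside $P_1$;
- it visits both $P_0\setminus P_1$ and $P_1\setminus P_0$ infinitely often.

A *turn* of a tour is a segment inside $P_0\cap P_1$ that is immediately preceded by a node of $P_s\setminus P_{1-s}$ and immediately followed by a node of $P_{1-s}\setminus P_s$. Its *value* is $\delta_s$ at its first node. Successive turns alternate between $s=0$ and $s=1$.

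A quadruple $(d_1,\dots,d_4)$ of vectors of $D^m$ is *balanced* if there are $z_1,\dots,z_4\in\mathbb Z^m$ with $\mathrm{cut}(z_t)=d_t$ and $z_1+\dots+z_4=0$.

Let $\Theta(M,I_0,I_1)$ be the conjunction of the following conditions, for $s=0,1$.

- **(C1)** The sets $P_s$ and $Z_s$ are disjoint, and both are $I_s$-controllable.
- **(C2)** The value $\mu_s$ is constant along edges inside $P_s$, and $\delta$ is constant along edges inside $P_0\cap P_1$.
- **(C3)** On $P_0\cap P_1$, the triple $(\mu_0,\delta,\mu_1)$ is allowed.
- **(C4)** From every node, one can reach $Z_s$, and one can reach a node with $\mu_0=\mathit{in}$. From every node of $P_s$ with $\mu_s\ne\mathit{fin}$, some path inside $P_s$ reaches a node at which $(\mu_s,\delta_s,\mu_{1-s})$ is a transition.
- **(C5)** No tour has a sequence of values $(d_1d_2d_3d_4)^\omega$ with $(d_1,\dots,d_4)$ unbalanced.

Conditions (C1)–(C4) can be written in CTL. For instance, $I$-controllability of $P$ is
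$$\mathrm{ctrl}_I(P)=\mathsf{AG}\Big(P\to\bigvee_{a\in\{0,1\}^I}\mathsf{AX}(a\to P)\Big),$$
where $a$ also denotes the set of letters that agree with it.

For (C5), being a tour with values $(d_1d_2d_3d_4)^\omega$ is a first-order property of a path. Indeed, periodicity says that the first four turns have the given values, and that every turn has the same value as the fourth turn after it. First-order properties of $\omega$-words translate effectively into LTL [Kam68, GPSS80]. So $\Theta(M,I_0,I_1)$ is a CTL\* formula, computable from its arguments and independent of the board.

### 3.2 From runs to labellings

Fix a track $t_s\in I_s$ on each side. The sets $E_j$ in the next statement are needed only in Section 4.2. Elsewhere each of them is the set of all nodes.

**Proposition 5.** *Let $(\kappa_j,x_j)_{j\le\ell}$ be a run. For each $j$, with $s=j\bmod2$, let $E_j$ be a nonempty finite-recall set that is $(I_s\setminus\{t_s\})$-controllable. Then there are sets $C_j\subseteq E_j$ and a finite-recall labelling satisfying $\Theta(M,I_0,I_1)$ such that:*

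1. *$P_s$ is the union of the $C_j$ with $j\equiv s \pmod 2$, and these sets are pairwise disjoint and joined by no edge;*
2. *$\mu_s=\kappa_j$ on $C_j$, where $s=j\bmod 2$;*
3. *$\delta=\mathrm{cut}(x_{j'}-x_j)$ on $C_j\cap C_{j'}$, for $j$ even and $j'$ odd.*

*Proof.* For $s=j\bmod 2$, let $N_j$ be the set of nodes whose last $2\ell+5$ bits on track $t_s$ exist and form a factor of $(10^{j+1})^\omega$. This set is nonempty, has finite recall, and is $\{t_s\}$-controllable. A factor of length $2\ell+4$ contains two occurrences of $1$, and hence determines $j$. So distinct sets $N_j$ of the same side are disjoint and joined by no edge.

Put $C_j=N_j\cap E_j$. By (∗), this set is nonempty and $I_s$-controllable. Define $\mu_0$, $\mu_1$ and $\delta$ by items 1–3, with $\delta=0$ outside $P_0\cap P_1$. Let $Z_s$ be the set of nodes whose last two bits on track $t_s$ are $11$.

Conditions (C1)–(C3) are immediate. The first part of (C4) follows from confluence, applied with $P$ the set of all nodes and $I=\emptyset$. For the second part, let $j<\ell$. Confluence gives a path inside $C_j$ from any of its nodes to $C_j\cap C_{j+1}$. There, $(\mu_s,\delta_s,\mu_{1-s})$ is the transition taken by the run.

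For (C5), consider a tour with values $(d_1d_2d_3d_4)^\omega$. From one turn to the next it stays inside one $P_s$, and hence inside one $C_j$. It thus determines a sequence $y_0,y_1,\dots$ of vectors of the run such that turn number $t$ has value $\mathrm{cut}(y_t-y_{t-1})$.

Suppose that the quadruple is unbalanced. In some coordinate, the possible sums $z_1+\dots+z_4$ then form an interval of integers that misses $0$. In that coordinate, $y_0,y_4,y_8,\dots$ is strictly monotone. This is impossible, because the run is finite. ∎

### 3.3 From labellings to runs

Now fix any labelling of recall $k$ that satisfies $\Theta(M,I_0,I_1)$. We work in $W_k$. An *$s$-path* is a path inside $P_s$ that visits a window outside $P_{1-s}$.

**Lemma 6.** *Let $v_1,v_2,v_3,v_4\in P_0\cap P_1$ be joined cyclically by a $1$-path, a $0$-path, a $1$-path and a $0$-path, in this order. Then $(\delta(v_1),-\delta(v_2),\delta(v_3),-\delta(v_4))$ is balanced.*

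*In particular, if there is a $1$-path from $v$ to $v'$ and a $0$-path from $v'$ to $v$, then $\delta(v)=\delta(v')$.*

*Proof.* Go around this cycle forever, starting at a window outside $P_1$ on the path from $v_4$ to $v_1$. The result is a tour with four turns per round, which contain $v_1,\dots,v_4$ respectively. By (C2) their values are the four given vectors, so (C5) applies.

For the second claim, $(\delta(v),-\delta(v'),\delta(v),-\delta(v'))$ is balanced. If $\delta(v)[c]>\delta(v')[c]$, then every possible sum in coordinate $c$ is positive, a contradiction. The opposite inequality is excluded in the same way. ∎

A *line of side $s$* is a nonempty $T_s$-controllable set of windows, contained in $P_s$, that induces a strongly connected subgraph of $W_k$. By (C2), $\mu_s$ is constant on a line, and we call this value its *mode*.

A terminal strongly connected component of the subgraph induced by $P_s$ is closed under successors in $P_s$. It is therefore $I_s$-controllable, and so it is a line. We call such lines *terminal*.

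By confluence, a line of side $s$ meets $Z_{1-s}$, so any two of its windows are joined by an $s$-path. Again by confluence, a line $r$ of side $s$ meets every line $r'$ of side $1-s$. By Lemma 6, $\delta_s$ is constant on $r\cap r'$, and we call this constant $d(r,r')$. We have $d(r',r)=-d(r,r')$. Moreover, for any four lines of alternating sides, Lemma 6 shows that
$$\big(d(r_0,r_1),\,d(r_1,r_2),\,d(r_2,r_3),\,d(r_3,r_0)\big)\ \text{ is balanced.}\tag{1}$$

A *walk* is a sequence $r_0,\dots,r_p$ of lines of alternating sides such that every $d(r_{j-1},r_j)$ belongs to $\{-1,0,1\}^m$. Its *sum* is the sum of these vectors. The next lemma turns the local property (1) into a global one.

**Lemma 7.** *If a walk $r_0,\dots,r_p$ has sum $x$ and $p$ is odd, then $d(r_0,r_p)=\mathrm{cut}(x)$. Every closed walk has sum zero.*

*Proof.* We treat one coordinate at a time, and assume only that the steps $e_1,\dots,e_p$ in that coordinate belong to $\{-1,0,1\}$. We argue by induction on $p$. The case $p=1$ is trivial, and the case $p=3$ follows from (1). Let $p\ge5$.

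Suppose that three consecutive steps have their sum in $\{-1,0,1\}$. By the case $p=3$ we can replace them by a single step with that sum, and the induction hypothesis applies.

Otherwise, every sum of three consecutive steps is at least $2$ or at most $-2$. Neighbouring sums differ by at most $2$, so they all have the same sign, say positive. Then all steps are nonnegative, and the induction hypothesis gives $d(r_0,r_{p-2})=2$. Applying (1) to $r_0,r_{p-2},r_{p-1},r_p$ gives $d(r_0,r_p)=2$, as required.

Finally, a nontrivial closed walk has even length $p$. In each coordinate,
$$\mathrm{cut}(e_1+\dots+e_{p-1})=d(r_0,r_{p-1})=-e_p.$$
Since $|e_p|\le1$, this gives $e_1+\dots+e_p=0$. ∎

**Proposition 8.** *There is a walk $r_0,\dots,r_\ell$ of terminal lines whose modes and partial sums form a run of $M$.*

*Proof.* By (C4) and (C2), some terminal line $r_0$ has mode $\mathit{in}$.

Let $r$ be a terminal line of side $s$ and mode $\kappa\ne\mathit{fin}$. By (C4), it contains a window $v$ at which $(\mu_s,\delta_s,\mu_{1-s})$ is a transition $(\kappa,e,\kappa')$. From $v$, follow a path inside $P_{1-s}$ to a terminal line $r'$ of side $1-s$. By (C2), this line has mode $\kappa'$.

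The window $v$ need not belong to $r'$, so pick $v'\in r\cap r'$. There is a $(1-s)$-path from $v$ to $v'$ through $r'$, and an $s$-path from $v'$ to $v$ inside $r$. Lemma 6 gives $d(r,r')=\delta_s(v')=\delta_s(v)=e$.

We can thus extend a walk from $r_0$ along transitions of $M$ as long as the mode is not $\mathit{fin}$. No line is repeated, since Lemma 7 would then give a closed sequence of transitions with sum zero. There are finitely many lines, so the walk reaches $\mathit{fin}$.

Let $\kappa_j$ be its modes and $x_j$ its partial sums. For $j$ even and $j'$ odd, Lemma 7 gives $d(r_j,r_{j'})=\mathrm{cut}(x_{j'}-x_j)$. Condition (C3), applied at a window of $r_j\cap r_{j'}$, shows that $(\kappa_j,\mathrm{cut}(x_{j'}-x_j),\kappa_{j'})$ is allowed. ∎

### 3.4 Synthesis without feedback

A *controller* maps each nonempty word of inputs to an output. It *realises* an LTL formula if every infinite sequence of inputs, together with the resulting outputs, satisfies the formula.

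A controller is *definite* if it has finite recall as a function of the inputs. It has *dot-depth one* if the preimage of each output is a Boolean combination of languages $u_0\Sigma^*u_1\cdots\Sigma^*u_p$. Definite controllers and locally testable controllers have dot-depth one.

**Theorem 9.** *Deciding whether an LTL formula with two input propositions is realised by a definite controller is $\Sigma^0_1$-complete. The same holds for every class of controllers that contains the definite ones and is contained in dot-depth one.*

*Proof.* We first treat definite controllers, for which membership in $\Sigma^0_1$ is clear. Take $n=1$ and the standard board. By Propositions 5 and 8, $M$ has a run if and only if some finite-recall labelling satisfies $\Theta(M,T_0,T_1)$. We turn this formula into a linear-time specification by adding outputs.

For each controllability condition, a new output gives the bit $a$ of Definition 3.

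Each requirement in (C4) has the form $\mathsf{AG}(\alpha\to\mathsf E(\beta\,\mathsf U\,\gamma))$. For each of them, a new output proposes the next letter. We require that $\beta\,\mathsf U\,\gamma$ holds at every $\alpha$-position from which the proposals are always followed. This implies the original requirement. Conversely, a labelling of recall $k$ can propose the first letter of a shortest witnessing path in $W_k$.

The result is an LTL formula $\mathsf G\xi$. Its models are closed under suffixes, so it does not matter that the board fixes the first letter. Hence $\mathsf G\xi$ has a definite controller if and only if $M$ has a run.

Now let a controller $f$ of dot-depth one realise $\mathsf G\xi$. Let $v$ be a nonempty word that contains $u_0u_1\cdots u_p$ for each language used to define $f$. For $p\ge1$, the word $v^3w$ belongs to $u_0\Sigma^*\cdots\Sigma^*u_p$ exactly when it starts with $u_0$ and ends with $u_p$. For $p=0$ it is too long to belong. So $w\mapsto f(v^3w)$ is definite, and it still realises $\mathsf G\xi$.

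Thus, on specifications of the form $\mathsf G\xi$, all classes between definite and dot-depth one give the same problem, and the second sentence of the theorem holds for these specifications. On arbitrary LTL specifications, this argument gives only $\Sigma^0_1$-hardness for such a class. Membership in $\Sigma^0_1$ needs the class to be effectively enumerable, as the locally testable and the dot-depth-one controllers are. ∎

## 4 Model checking

### 4.1 One quantifier

The turn-based game $\mathcal G_n$ has players $0,\dots,n$. It consists of the standard board, whose states belong to Player 0, and of two states $b^i_0,b^i_1$ for each Player $i\ge1$, which belong to that player. Every board state has an additional edge to each $b^i_0$. Both $b^i_0$ and $b^i_1$ have the successors $b^i_0$ and $b^i_1$. Every state is labelled with its own name. In particular, $\mathcal G_1$ has two players and six states.

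Under a context that contains a strategy for Player $i$, we read bit $j\ge1$ of that player's label at a node by the formula
$$o^i_j={\rangle 0\langle}\ \mathsf{EX}\big(b^i_0\wedge\mathsf X^jb^i_1\big).$$

In view of Section 5, say that a turn-based game has *shape $\mathcal G_n$* if each reachable state carries the name of exactly one state of $\mathcal G_n$, has the same owner as that state, and has successors with the same set of names. The initial states must also have the same name. The *nodes* of such a game are its histories made of states named by letters.

**Lemma 10.** *In a game of shape $\mathcal G_n$, the truth of $o^i_1,\dots,o^i_p$ at a node depends only on the strategy of Player $i$. As this strategy ranges over the finite-recall strategies, these formulas define exactly the finite-recall labellings of nodes by $\{0,1\}^p$.*

*Proof.* The formula $o^i_j$ releases Player 0 for one step, after which only Player $i$ moves. If the strategy has recall $k$, the truth of $o^i_j$ at a node depends only on the $k$-window of that node.

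Conversely, let $g$ be a labelling of recall $k$. After a node $v$ followed by $j\le p$ states of Player $i$, let that player move to a successor named $b^i_c$, where $c$ is bit $j$ of $g(v)$. In all other cases, let the player use a fixed move in each state. This strategy has recall $k+p$ and defines $g$. ∎

From now on, we read a CTL\* formula about labellings $g_1,\dots,g_n$ as an $\mathrm{ATL}^*_{sc}$ formula. Labels are encoded in binary, bit $j$ of $g_i$ is replaced by $o^i_j$, and the path quantifiers of the original formula are relativised to paths that stay on the board.

**Theorem 11.** *Deciding whether $\mathcal G_1$ satisfies a formula $\langle1\rangle\theta$, with $\theta$ in CTL\*, is $\Sigma^0_1$-complete.*

*Proof.* By Lemmas 4 and 10 and Propositions 5 and 8, $\mathcal G_1$ satisfies $\langle1\rangle\Theta(M,T_0,T_1)$ if and only if $M$ has a run. Proposition 2 gives the upper bound. ∎

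### 4.2 Alternating quantifiers

To climb the arithmetical hierarchy, we let each of the first $n-1$ strategies encode a number, and let the last one describe a computation on these numbers. Some of the encodings are chosen by an adversary, so the last strategy has to cope with all of them. We work on a confluent board.

Let $R$ be the machine of dimension $1$ with $K_0=\{\mathit{in},u,\mathit{fin}\}$, $K_1=\{\mathit{in}',u',\mathit{fin}'\}$ and transitions
$$\mathit{in}\xrightarrow{0}\mathit{in}'\xrightarrow{0}u,\qquad u\xrightarrow{1}u'\xrightarrow{0}u,\qquad u\xrightarrow{0}\mathit{fin}'\xrightarrow{0}\mathit{fin}.$$
All triples are allowed, except $(\mathit{in},d,\mathit{in}')$ and $(\mathit{fin},d,\mathit{fin}')$ for $d\ne0$. For each $N\in\mathbb N$, exactly one run ends with value $N$. This run takes each of the values $0,\dots,N$ on both sides.

For $i<n$, let $\Theta_i=\Theta(R,\{(i,0)\},\{(i,1)\})$, read as a formula about $g_i$. An *$i$-ruler* is a finite-recall labelling that satisfies $\Theta_i$.

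**Lemma 12.** *Every $i$-ruler $g$ has a* length *$N(g)\in\mathbb N$ such that, whenever $g$ has recall $k$, every walk in $W_k$ from a line of mode $\mathit{in}$ to a line of mode $\mathit{fin}$ has sum $N(g)$. Every natural number is the length of an $i$-ruler.*

*Proof.* Fix $k$, and take the walk $r_0,\dots,r_\ell$ of Proposition 8, with sum $N\ge0$. Consider any walk from a line $a$ of mode $\mathit{in}$ to a line $b$ of mode $\mathit{fin}$. By (C3), $d(a,r_1)=0$ and $d(r_{\ell-1},b)=0$. So $a,r_1,\dots,r_{\ell-1},b$ is a walk with sum $N$. Closed walks have sum zero, so the given walk has sum $N$ too.

Truncating windows maps lines of $W_{k+1}$ to lines of $W_k$, and preserves modes and $d$. Hence $N$ does not depend on $k$.

For the last claim, apply Proposition 5 to the run ending with value $N$. Each line lies within one set $C_j$. The sum of a walk is therefore the difference between the counter values at its ends, and the ruler has length $N$. ∎

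Let $H\subseteq\mathbb N^{n-1}$ be recursively enumerable. We build a machine $M_H$ as follows. It first increments its first $n-1$ counters to arbitrary values, together with working copies of them. It never changes these $n-1$ counters again, and runs a counter program for $H$ on the copies. So $H$ is the set of final values of the first $n-1$ counters over all runs.

We use a superscript $i$ for the components of $g_i$. Let $\Theta_n$ be the conjunction of $\Theta(M_H,T_0,T_1)$, read as a formula about $g_n$, with the following conditions for all $i<n$.

- **(L1)** $P^n_s\subseteq P^i_s$ for $s=0,1$.
- **(L2)** $\delta^n[i]=\delta^i$ on $P^n_0\cap P^n_1$.
- **(L3)** If $\mu^n_0=\mathit{in}$ then $\mu^i_0=\mathit{in}$, and if $\mu^n_0=\mathit{fin}$ then $\mu^i_0=\mathit{fin}$.

**Proposition 13.** *For each $i<n$, let $g_i$ be an $i$-ruler. Some finite-recall labelling $g_n$ satisfies $\Theta_n$ if and only if $(N(g_1),\dots,N(g_{n-1}))\in H$.*

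*Proof.* Suppose that $g_n$ satisfies $\Theta_n$, and let all $n$ labellings have recall $k$. Proposition 8 gives a walk for $g_n$ that describes a run of $M_H$. Fix $i<n$.

By (L1), the lines of this walk are also lines for $g_i$, although they need not be terminal. By (L2), they form a walk for $g_i$ whose sum is the final value of counter $i$. By (L3) and Lemma 12, this sum is $N(g_i)$. So the tuple of lengths belongs to $H$.

Conversely, let $(\kappa_j,x_j)_{j\le\ell}$ be a run of $M_H$ with $x_\ell[i]=N(g_i)$ for all $i<n$. For each ruler, fix a walk of terminal lines as in Proposition 8, and call its partial sums the *heights* of these lines.

Since $0\le x_j[i]\le N(g_i)$, the walk of $g_i$ contains a line $r^i_j$ of side $s=j\bmod2$ and height $x_j[i]$. We take the first line of the walk when $j=0$, and the last one when $j=\ell$. Being terminal, $r^i_j$ is $\{(i,s)\}$-controllable. By (∗), the set
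$$E_j=\bigcap_{i<n}r^i_j$$
is nonempty and $(T_s\setminus\{(n,s)\})$-controllable.

Let $g_n$ be given by Proposition 5 for these sets, with $t_s=(n,s)$. Conditions (L1) and (L3) follow from $C_j\subseteq r^i_j$. For (L2), take $j$ even and $j'$ odd. On $C_j\cap C_{j'}$, Lemma 7 applied to $g_i$ gives
$$\delta^i=d(r^i_j,r^i_{j'})=\mathrm{cut}\big(x_{j'}[i]-x_j[i]\big)=\delta^n[i].\qquad∎$$

Now consider a sentence $\alpha=\exists y_1\forall y_2\cdots Qy_n\ S(y_1,\dots,y_n)$ over $\mathbb N$, with $S$ decidable. Let $H$ be defined by $\exists y_n\,S$ if $n$ is odd, and by $\exists y_n\,\neg S$ if $n$ is even. Put $\theta_n=\Theta_n$ if $n$ is odd, and $\theta_n=\neg\Theta_n$ if $n$ is even. For $i<n$, put
$$\theta_i=\Theta_i\wedge\theta_{i+1}\quad(i\text{ odd}),\qquad\qquad\theta_i=\Theta_i\to\theta_{i+1}\quad(i\text{ even}).$$
Let $\Phi_\alpha$ be the $\Sigma_n$ formula $\langle1\rangle[2]\langle3\rangle\cdots\theta_1$. We obtain:

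**Theorem 14.** *Consider a game of shape $\mathcal G_n$ whose reachable letter states form a confluent board. It satisfies $\Phi_\alpha$ if and only if $\alpha$ is true.*

*Hence model checking $\Sigma_n$ formulas on $\mathcal G_n$ is $\Sigma^0_n$-complete, and model checking $\mathrm{ATL}^*_{sc}$ on finite turn-based games is equivalent to true arithmetic.*

*Proof.* By Lemma 10, the $i$-th quantifier ranges over the finite-recall labellings $g_i$. For $i<n$, the guard $\Theta_i$ depends only on $g_i$, and restricts this quantifier to $i$-rulers. By Lemma 12, their lengths range over all of $\mathbb N$. By Proposition 13, the last quantifier evaluates $Qy_n\,S$ at these lengths. This proves the first claim. The others follow from Lemma 4 and Proposition 2. ∎

## 5 Satisfiability

With perfect recall, model checking reduces to satisfiability by describing the game up to unwinding [LM13]. This is not enough here, because an unwinding gives the players free memory: on a tree, every strategy is memoryless. We must therefore also force the board to be finite and confluent.

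Let $n\ge2$. First, let $\Psi_{\mathrm{shape}}$ say that the initial state has the right name, and that at every reachable state:

- exactly one name $x$ holds;
- every successor carries the name of a successor of $x$ in $\mathcal G_n$;
- $\langle i\rangle\mathsf X y$ holds for every successor $y$ of $x$ in $\mathcal G_n$, where $i$ is the owner of $x$.

This is an $\mathrm{ATL}_{sc}$ formula. In a turn-based game, a player who can force two different successor names owns the state. So the turn-based models of $\Psi_{\mathrm{shape}}$ are the games of shape $\mathcal G_n$.

Write $p=o^1_1$, $p'=o^1_2$ and $q=o^2_1$, and let $\mathit{brd}$ be the disjunction of all letters. We define
$$\Psi_{\det}=[1]\ \mathsf{AG}\bigwedge_{\sigma\in\Sigma}\big(\mathsf{EX}(\sigma\wedge p)\to\mathsf{AX}(\sigma\to p)\big),$$
$$\Psi_{\mathrm{fin}}=[0]\Big(\mathsf{AG}\,\mathit{brd}\to\langle1\rangle\big(\mathsf{AGF}p\ \wedge\ [2]\,\mathsf A(\mathsf{FG}(p\to q)\vee\mathsf{FG}(p\to\neg q))\big)\Big),$$
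$$\Psi_{\mathrm{conf}}=[1]\bigwedge_{I\cap J=\emptyset}\Big(\mathrm{ctrl}_I(p)\wedge\mathrm{ctrl}_J(p')\wedge\mathsf{EF}p'\to\mathsf{AG}\big(p\to\mathsf E(p\,\mathsf U\,(p\wedge p'))\big)\Big).$$
In $\Psi_{\det}$ and $\Psi_{\mathrm{conf}}$, the displayed path quantifiers are relativised to the board. The formula $\Psi_{\det}$ uses the uniqueness test of [LM13]. Let $\Psi_n$ be the conjunction of these four formulas.

**Theorem 15.** *If $\alpha$ is true, then $\Psi_n\wedge\Phi_\alpha$ holds in $\mathcal G_n$. If $\alpha$ is false, it holds in no turn-based game, finite or infinite.*

*Hence true arithmetic reduces to satisfiability of $\mathrm{ATL}^*_{sc}$ in turn-based games, and is equivalent to satisfiability in finite turn-based games.*

*Proof.* The game $\mathcal G_n$ clearly satisfies $\Psi_{\mathrm{shape}}$ and $\Psi_{\det}$, and it satisfies $\Psi_{\mathrm{conf}}$ by Lemma 4.

For $\Psi_{\mathrm{fin}}$, take a finite-recall strategy of Player 0 that stays on the board. Its outcome has the form $uv^\omega$, where $v$ is not a proper power. Let $p$ hold at the nodes that end with $v$. From some point on, the $p$-positions of the outcome are exactly the ends of the periods. For every $k$, all but finitely many of them have the same $k$-window. So any finite-recall labelling $q$ is eventually constant on them. Thus $\mathcal G_n$ satisfies $\Psi_n$, and Theorem 14 gives the first claim.

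Now take a turn-based model of $\Psi_n$. It has shape $\mathcal G_n$, so Lemma 10 applies. If a reachable letter state had two successors with the same letter, marking just one of them with $p$ would violate $\Psi_{\det}$. So each such state has exactly one successor per letter.

Suppose that infinitely many letter states are reachable. By König's lemma, there is an infinite path of pairwise distinct letter states from the initial state. Player 0 can follow it with a memoryless strategy. Let $p$ hold at infinitely many of its positions. Since the states are distinct, a labelling $q$ of recall $1$ can mark every second one of these positions. This violates $\Psi_{\mathrm{fin}}$.

So the reachable letter states form a board, which is confluent by $\Psi_{\mathrm{conf}}$. By Theorem 14, the model satisfies $\Phi_\alpha$ only if $\alpha$ is true.

Every arithmetical sentence can effectively be put in the form of $\alpha$ for some $n\ge2$. Proposition 2 gives the upper bound for finite games. ∎

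## 6 Results for $\mathrm{ATL}_{sc}$ and Strategy Logic

In SL, strategies are stored in variables and then bound to players. Temporal modalities are evaluated along the unique play determined by the bound strategies. We again let all quantifiers range over finite-recall strategies.

We use the translation of $\mathrm{ATL}^*_{sc}$ into $\mathrm{ATL}_{sc}$ from [BDLM09, LM15]. Fix the players $0,\dots,n$. For an occurrence of $\langle A\rangle\psi$, let $B$ be the set of players who are neither in $A$ nor in the current context. This set is determined by the syntax. Replace the occurrence by $\langle A\rangle[B]\psi'$, where $\psi'$ is obtained from $\psi$ as follows:

- translate its maximal state subformulas, and prefix each of them with ${\rangle B\langle}$;
- prefix each remaining temporal modality with $\mathsf A$.

A quantifier applied to a state formula $\varphi$ is read as applied to $\bot\,\mathsf U\,\varphi$, so the result is in $\mathrm{ATL}_{sc}$. Each temporal modality of the original formula is now evaluated under a strategy for every player. The result can therefore also be written in SL, with one variable for each quantified strategy.

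Under finite recall, this translation restricts the implicit quantification over outcomes to those generated by finite-recall strategies of $B$. We check that this does not affect our reductions.

**Theorem 16.** *For $\mathrm{ATL}_{sc}$ and for SL with finite-recall strategies, model checking on finite turn-based games and satisfiability in finite turn-based games are equivalent to true arithmetic. Satisfiability in arbitrary turn-based games is at least as hard.*

*Proof.* Every finite prefix of an outcome extends to a generated outcome: the players of $B$ follow the prefix and then play memorylessly. If the prefix lies on the board and Player 0 belongs to $B$, the extension can be kept on the board.

Every ultimately periodic outcome $uv^\omega$ is generated as well. Indeed, a window of length $|u|+|v|$ determines its next state.

The path quantifiers in $o^i_j$, $\Psi_{\mathrm{shape}}$, $\Psi_{\det}$ and $\Psi_{\mathrm{conf}}$ have finite witnesses or finite counterexamples, so their meaning is unchanged. The same holds for the premise of $\Psi_{\mathrm{fin}}$, and under this premise there is only one outcome. In $\mathrm{ATL}_{sc}$ we leave $\Psi_{\mathrm{shape}}$ untranslated, so that any additional players own no reachable state.

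A turn-based model of the translated $\Psi_n$ thus has a finite confluent board. On a finite board, ultimately periodic paths suffice to evaluate $\Phi_\alpha$, as in Proposition 2. Hence the reductions of Theorems 14 and 15 remain correct.

The upper bounds for $\mathrm{ATL}_{sc}$ follow from Proposition 2. For SL on finite games, all quantifiers range over finite objects and all plays are computable, so the semantics is again arithmetical. ∎

## 7 Conclusion

Finite recall lies between two semantics with decidable model checking, yet its own model-checking problem is equivalent to true arithmetic. One strategy quantifier already gives undecidability, and each alternation adds exactly one level of the arithmetical hierarchy. Restricting to turn-based games, which makes satisfiability decidable under perfect recall, does not help.

We leave three questions open.

1. We use the context to read choices of a strategy that the current play does not reveal. Our proof therefore does not apply to plain ATL\* with finite recall, nor to controllers whose window also contains their own outputs.
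2. A counter-free strategy can remember which of two events occurred last, and this destroys confluence. We do not know whether the logics are decidable for such strategies.
3. For satisfiability in infinite turn-based games we have proved only a lower bound, and the exact degree remains to be determined.
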